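\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lmm}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[The cost of endpoint prediction]{On the sharp cost of endpoint prediction for Gaussian functional data with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the reconstruction of a canonical Gaussian Volterra process, with known covariance, on intervals where it is not observed. In a formula of Ilmonen, Shafik, Sottinen, Van Bever and Viitasaari, the noise inside a missing interval enters the optimal predictor only through the right endpoint. We show that this is true for all intervals only in the Markov case, and we determine how much of the formula survives in the presence of memory. Errors are compared uniformly over linear functionals of the missing values. Suppose that discarding the data after the right endpoint multiplies the mean squared error by at most $\gamma$ whenever one interval is missing, and let $\alpha=\frac2\pi\arccos\gamma^{-1/2}$. With $n$ missing intervals, the same rule loses at most a factor of order $\gamma n^{\alpha}$, and prediction from the endpoints alone at most a factor of order $\gamma n^{2\alpha}$. For each $\gamma$ we construct a process that attains both bounds, for all $n$, up to absolute constants. A modified one-sided rule loses at most $\gamma$. The proof also gives the sharp form of the McCarthy--Schwartz inequality for bases of Hilbert spaces.
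\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Functional data are often recorded with interruptions. A random curve $(X_t)_{t\in[0,T]}$ is then available only on a set
\begin{equation}
\label{eq:Delta}
\Delta=[0,T]\setminus\bigcup_{i=1}^n(a_i,b_i),\qquad 0\le a_1<b_1<\dots<a_n<b_n\le T,
\end{equation}
and the \emph{gaps} $(a_i,b_i)$ have to be filled before averages, principal component scores or other functionals can be computed. Optimal linear reconstructions were studied in \cite{Kraus,KneipLiebl}. For a Gaussian curve the best reconstruction is $\hat X_t=\E[X_t|\F_\Delta]$, where $\F_\Delta=\sigma(X_s:s\in\Delta)$. For Brownian motion this is linear interpolation. For processes with memory it is harder to describe, although prediction from the past alone is explicit for fractional Brownian motion \cite{GripenbergNorros,SottinenViitasaari}.

Ilmonen, Shafik, Sottinen, Van Bever and Viitasaari \cite{ISSVV} write $\hat X_t$ as a Wiener integral whose kernel solves a system of integral equations. For a Volterra process $X_t=\int_0^tK(t,s)dW_s$ that generates the same filtration as $W$, and for a single gap $(a,b)$, their Corollary 2.1 states that
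\begin{equation}
\label{eq:source}
\hat X_t=\int_0^aK(t,s)dW_s+c(t)\int_a^bK(b,s)dW_s+\int_b^Tg_t(s)dW_s .
\end{equation}
Here $c(t)=\int_a^tK(t,s)K(b,s)ds\big/\int_a^bK(b,s)^2ds$, and $g_t$ solves
\begin{equation}
\label{eq:g}
\int_b^ug_t(s)K(u,s)ds=\int_a^b[K(t,s)-c(t)K(b,s)]K(u,s)ds,\qquad b\le u\le T.
\end{equation}
Thus the noise in the gap would matter only through its contribution to $X_b$. The first two terms of \eqref{eq:source} are explicit, and their sum is the conditional expectation of $X_t$ given the data up to and including time $b$. We call this sum the \emph{forward predictor}. We ask when \eqref{eq:source} is exact, and how far its explicit part can be carried over to many gaps.

Our answer has three parts. First, \eqref{eq:source} holds for all gaps if and only if $X$ is Markov, so that the corollary is not correct as stated. We therefore measure the loss $\gamma$ of the forward predictor on single gaps. As is usual in kriging \cite{Stein,KirchnerBolin}, the loss is the largest ratio of mean squared errors over linear functionals. For fractional Brownian motion it equals $1/\sin^2(\pi H)$, and finitely many additional linear measurements do not reduce it.

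Second, and this is the main result, we find the largest possible loss on $n$ gaps among all processes with a given $\gamma$. Put $\alpha=\frac2\pi\arccos\gamma^{-1/2}$. Up to absolute constants, the answer is $\gamma n^\alpha$ for the forward predictor and $\gamma n^{2\alpha}$ for the best predictor based on the endpoints of the gaps. The lower bounds come from an explicit construction.

Third, the growth in $n$ is not caused by the one-sided use of the data. Another rule, which fills each gap from exactly the same observations as the forward predictor, loses at most $\gamma$ for every $n$.

The closest earlier work on the second part concerns bases. McCarthy and Schwartz \cite{McCarthySchwartz} showed that a basis of an $m$-dimensional Hilbert space with basis constant $\kappa$ has unconditional constant $O_\kappa(m^{1-c/\kappa^2})$; see also \cite{Gurarii}, and \cite{Nikolski} for a comparison of the two approaches. Exponents arbitrarily close to $1$ occur as $\kappa$ grows \cite{STW,Nikolski,GarrigosWojtaszczyk}. To our knowledge the best exponent for a given $\kappa$ was not known. We show that the largest unconditional constant is $\kappa\,m^{1-\frac2\pi\arcsin(1/\kappa)}$ up to absolute factors.

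The proofs borrow several ideas. For stationary sequences, the link between the angle of past and future and analytic functions with values in a sector is due to Helson and Szeg\H{o} \cite{HelsonSzego}; see \cite{LabuschagneXu} for a noncommutative version. Without stationarity we use Arveson's distance formula \cite{Arveson,Parrott} to produce a triangular matrix with numerical range in a sector. We then estimate this matrix by the theorem of Crouzeix and Palencia \cite{CrouzeixPalencia}. Our first example refines the weights with one pole and one zero used in \cite{STW,Nikolski}. The design of a causal estimator that competes with a smoother, by solving a Nehari problem, appears in \cite{SabagHassibi}.

Section \ref{sec:one} deals with one gap and Section \ref{sec:many} with several. The extremal processes are described in Section \ref{sec:examples}. Appendix \ref{sec:prelim} states the results that we quote, and Appendix \ref{sec:proofs} contains the proofs.

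\section{Prediction across one missing interval}
\label{sec:one}

For $A\subset[0,T]$, let $H_A$ be the closed span of $\{X_s:s\in A\}$ in $L^2(\Omega)$, and let $\F_A=\sigma(X_s:s\in A)$. We work in the setting of \cite[Corollary 2.1]{ISSVV}.

\begin{ass}
\label{ass:standing}
The process $X_t=\int_0^tK(t,s)dW_s$, $t\in[0,T]$, has bounded variance, where $W$ is a Brownian motion and $K$ is deterministic. The representation is canonical: for every $t$, the space $H_{[0,t]}$ is the closed span of $\{W_s:s\le t\}$.
\end{ass}

We set $K(t,s)=0$ for $s>t$ and write $\hat X_t=\int_0^Tf_t(s)dW_s$. For $\Delta$ as in \eqref{eq:Delta}, the forward predictor is
\begin{equation}
\label{eq:forward}
\tilde X_t=\E[X_t|\F_{\Delta\cap[0,b_i]}],\qquad t\in(a_i,b_i).
\end{equation}
The first result identifies the part of the noise in a gap that the optimal predictor uses.

\begin{thm}
\label{thm:markov}
Let $X$ satisfy Assumption \ref{ass:standing} and let $\Delta=[0,a]\cup[b,T]$. The restrictions to $(a,b)$ of the two families $\{f_t:a<t<b\}$ and $\{K(u,\cdot):b\le u\le T\}$ have the same closed span in $L^2(a,b)$. Moreover, the following are equivalent:
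\begin{enumerate}
\item[(i)] each $f_t$, $a<t<b$, is a multiple of $K(b,\cdot)$ on $(a,b)$;
\item[(ii)] each $K(u,\cdot)$, $b\le u\le T$, is a multiple of $K(b,\cdot)$ on $(a,b)$;
\item[(iii)] $\hat X_t=\tilde X_t$ for all $a<t<b$.
\end{enumerate}
These conditions hold for all $0<a<b<T$ if and only if $X$ is Markov.
\end{thm}

\begin{rem}
Formula \eqref{eq:source} implies (i), whatever $g_t$ is. Its proof in \cite{ISSVV} discards the other directions of $L^2(a,b)$ on grounds of measurability. These directions can, however, be seen in the observations made after $b$. The general integral equations and the discrete predictor of \cite{ISSVV} do not depend on the corollary.
\end{rem}

\begin{exa}
\label{ex:echo}
Let $X_t=W_t+\lambda W_{(t-1)^+}$ on $[0,2]$ and let $0<a<b<1$. In the gap, $X_t=\tilde X_t+\beta_t$, where $\tilde X$ is the linear interpolant and $\beta$ is a Brownian bridge. Let $\beta'$ be the bridge of $W$ over $[1+a,1+b]$, shifted back to $[a,b]$. The data reveal $\lambda\beta+\beta'$ and nothing else about $(\beta,\beta')$, so that
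$$
\hat X_t=\tilde X_t+\frac{\lambda}{1+\lambda^2}(\lambda\beta_t+\beta'_t).
$$
Equations \eqref{eq:source}--\eqref{eq:g} give $\tilde X_t+\lambda\beta'_t$ instead. The mean squared error of this expression is $(1+\lambda^2)^2$ times the optimal one. That of $\tilde X_t$ is $1+\lambda^2$ times the optimal one.
\end{exa}

Since exactness fails outside the Markov case, we compare error covariances.

\begin{dfn}
\label{def:loss}
The \emph{loss} $e(Z,\Delta)$ of a reconstruction $(Z_t)_{t\notin\Delta}$ is the least $C\in[1,\infty]$ such that
$$
\E\Big[\sum_kc_k(X_{t_k}-Z_{t_k})\Big]^2\le C\,\E\Big[\sum_kc_k(X_{t_k}-\hat X_{t_k})\Big]^2
$$
for all finite families of times $t_k\notin\Delta$ and real numbers $c_k$. We denote by $\gamma(X)$ the supremum of $e(\tilde X,\Delta)$ over all sets \eqref{eq:Delta} with one gap.
\end{dfn}

By Theorem \ref{thm:markov}, $\gamma(X)=1$ exactly when $X$ is Markov. The next result treats the main example of \cite{ISSVV}.

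\begin{pro}
\label{pro:fbm}
Let $X$ be a fractional Brownian motion with Hurst index $H\in(0,1)$. Then $\gamma(X)=1/\sin^2(\pi H)$. More precisely, let $\Delta=[0,a]\cup[b,T]$ with $b<T$, let $\eta_1,\dots,\eta_p\in H_\Delta$ with $p\ge0$, and set $Z_t=\E[X_t|\F_{[0,a]},X_b,\eta_1,\dots,\eta_p]$. Then
$$
e(Z,\Delta)=\frac1{\sin^2(\pi H)}.
$$
\end{pro}

For $H\ne1/2$, formula \eqref{eq:source} therefore fails on every interior gap. For the values $H=0.2$ and $H=0.8$ simulated in \cite{ISSVV}, the loss is about $2.89$.

\section{Prediction across several missing intervals}
\label{sec:many}

From now on, the parameters $\gamma\ge1$ and $\alpha,\rho\in[0,1)$ are related by
\begin{equation}
\label{eq:parameters}
\cos\frac{\pi\alpha}2=\gamma^{-1/2},\qquad \rho=\sin\frac{\pi\alpha}2=\sqrt{1-1/\gamma}.
\end{equation}

\subsection{Sharp bounds on the loss}

Besides the forward predictor \eqref{eq:forward}, we consider
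$$
X^\partial_t=\E[X_t|X_{a_1},X_{b_1},\dots,X_{a_n},X_{b_n}].
$$
Its loss is the smallest among all methods that use only the endpoints, linear interpolation included. Both predictors are optimal for Markov processes.

\begin{thm}
\label{thm:upper}
There is an absolute constant $C$ with the following property. If $X$ satisfies Assumption \ref{ass:standing} and $\gamma(X)\le\gamma$, then for every $\Delta$ with $n$ gaps,
$$
e(\tilde X,\Delta)\le C\gamma n^{\alpha}\qquad\text{and}\qquad e(X^\partial,\Delta)\le C\gamma n^{2\alpha}.
$$
\end{thm}

No stationarity or regularity is assumed, and the gaps may have any lengths. Neither the dependence on $n$ nor that on $\gamma$ can be improved.

\begin{thm}
\label{thm:lower}
For every $\gamma\ge1$ there is a continuous process $X$ on $[0,T]$, satisfying Assumption \ref{ass:standing} and $\gamma(X)=\gamma$, with the following property. For every $n\ge1$ there are sets $\Delta_n$ and $\Delta_n'$, each with $n$ gaps, such that
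$$
e(\tilde X,\Delta_n)\ge\frac{\gamma n^{\alpha}}{100}\qquad\text{and}\qquad e(X^\partial,\Delta_n')\ge\frac{\gamma n^{2\alpha}}{150}.
$$
\end{thm}

In particular, the forward predictor can be arbitrarily close to optimal on every single gap and still lose a power of $n$ on $n$ gaps. In the proof, the functional that is predicted badly is a positively weighted average of the values at the midpoints of the gaps.

The forward predictor is the best one-sided rule for each gap taken separately. It need not be the best one for all gaps together.

\begin{thm}
\label{thm:repair}
Let $X$ satisfy Assumption \ref{ass:standing} and $\gamma(X)\le\gamma$. For every $\Delta$ of the form \eqref{eq:Delta} there is a reconstruction $X^*$ such that $X^*_t\in H_{\Delta\cap[0,b_i]}$ for $t\in(a_i,b_i)$, and $e(X^*,\Delta)\le\gamma$.
\end{thm}

The constant $\gamma(X)$ is the best possible for such rules, because none of them improves on $\tilde X$ when there is one gap.

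\begin{rem}
The growth in Theorem \ref{thm:lower} concerns functionals that involve many gaps. It does not occur for the forward predictor under the integrated pointwise error used in \cite{ISSVV}. Indeed, Theorem \ref{thm:repair} gives
$$
\E(X_t-\tilde X_t)^2\le\E(X_t-X_t^*)^2\le\gamma\,\E(X_t-\hat X_t)^2
$$
for every $t$ and every number of gaps.
\end{rem}

\subsection{On bases of Hilbert spaces}

The inequality behind Theorem \ref{thm:upper} can be stated without reference to prediction. Let $x_1,\dots,x_m$ be a basis of a real or complex Hilbert space. Its \emph{basis constant} is the largest norm of the partial sum projections. Its \emph{unconditional constant} is the largest norm of the maps $\sum c_kx_k\mapsto\sum\pm c_kx_k$.

\begin{thm}
\label{thm:bases}
Let $m\ge3$ and $\kappa\ge1$. Let $U(m,\kappa)$ be the supremum of the unconditional constants of the bases of an $m$-dimensional Hilbert space with basis constant at most $\kappa$. Then
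$$
\frac1{50}\,\kappa\,m^{\alpha}\le U(m,\kappa)\le28\,\kappa\,m^{\alpha},\qquad\alpha=1-\frac2\pi\arcsin\frac1\kappa .
$$
\end{thm}

This is the exponent of \eqref{eq:parameters} with $\gamma=\kappa^2$. For large $\kappa$ its distance from $1$ is of order $1/\kappa$, against $1/\kappa^2$ in the bound of \cite{McCarthySchwartz}.

\section{Extremal examples}
\label{sec:examples}

The examples are obtained by joining correlated Brownian motions end to end. Let $\Gamma$ be a positive definite $p\times p$ matrix, and write $\Gamma=DD^\top$ with $D$ lower triangular. For $s\in[0,1]$ and $1\le k\le p$, set
\begin{equation}
\label{eq:cells}
B^k_s=\sum_{j\le k}D_{kj}(W_{j-1+s}-W_{j-1}),\qquad X_{k-1+s}=X_{k-1}+B^k_s,\qquad X_0=0.
\end{equation}
We call $(k-1,k)$ the $k$th cell. Since $D$ is triangular and invertible, $X$ satisfies Assumption \ref{ass:standing} on $[0,p]$.

To choose $\Gamma$, fix $\gamma$ and $n$, put $r=1-1/n$, and let
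\begin{equation}
\label{eq:uv}
u(z)=\Big(\frac{1+rz}{1-rz}\Big)^{\alpha},\qquad v(\theta)=\re u(e^{i\theta}).
\end{equation}
We define a $2\pi$-periodic spectral density $S$ by giving $S(\theta)$ and $S(\theta+\pi)$ for $|\theta|<\pi/2$.

\emph{Setting 1: prediction from the endpoints.} Take
$$
S(\theta)=\frac1{\gamma v(\theta)},\qquad S(\theta+\pi)=v(\theta).
$$

\emph{Setting 2: forward prediction.} Take
$$
S(\theta)=\frac2{\gamma(1+v(\theta))},\qquad S(\theta+\pi)=2-S(\theta).
$$

In both settings $S$ is even, bounded, and bounded away from zero. Let $(\zeta_j)_{j\in\mathbb Z}$ be a centered stationary Gaussian sequence with $\E\zeta_0\zeta_j=\frac1{2\pi}\int_{-\pi}^\pi e^{ij\theta}S(\theta)d\theta$. For $N\ge2n+1$, list in increasing order the odd indices in $[-N,N]$ and the even indices $2,4,\dots,2n$. Let $\Gamma$ be the covariance matrix of the corresponding $\zeta_j$. The $n$ cells that correspond to even indices are the gaps of $\Delta$.

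\begin{pro}
\label{pro:examples}
In both settings $\gamma(X)\le\gamma$. If $N$ is large enough, then $e(X^\partial,\Delta)\ge\gamma n^{2\alpha}/150$ in Setting 1, and $e(\tilde X,\Delta)\ge\gamma n^\alpha/100$ in Setting 2.
\end{pro}

The mechanism is as follows. As $S$ is small near frequency zero, a slowly varying average of the missing $\zeta_j$ is nearly cancelled by the same average of the observed ones. The optimal predictor exploits this cancellation. In Setting 1 the endpoints give no information on the average, and the peak of $S$ at $\pi$ makes its variance large. In Setting 2 the observed $\zeta_j$ are independent, and the forward predictor retains only one half of the optimal symmetric filter.

\appendix

\section{Preliminaries on Gaussian spaces and operators}
\label{sec:prelim}

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for inner products and norms, including those of $L^2(\Omega)$. An element $h\in H_{[0,T]}$ is identified with its Cameron--Martin function $h(t)=\la h,X_t\ra$, which determines it. Thus $h$ vanishes on $A$ if and only if $h\perp H_A$. A product such as $h\1_{[0,b]}$ always means a product of functions of $t$.

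We quote two results. The first is stated for bilinear forms on real spaces. It follows from the complex case by taking real parts.

\begin{thm}[Parrott \cite{Parrott}]
\label{thm:parrott}
Let $L\subset E$ and $R\subset F$ be closed subspaces of Hilbert spaces. Two bilinear forms of norm at most $c$, defined on $L\times F$ and on $E\times R$ and equal on $L\times R$, have a common extension to $E\times F$ of norm at most $c$.
\end{thm}

\begin{thm}[Crouzeix and Palencia \cite{CrouzeixPalencia}]
\label{thm:CP}
Let $A$ be a complex square matrix with numerical range $\mathcal W(A)=\{x^*Ax:\|x\|=1\}$. If $f$ is holomorphic near $\mathcal W(A)$, then $\|f(A)\|\le(1+\sqrt2)\max_{\mathcal W(A)}|f|$.
\end{thm}

Theorem \ref{thm:parrott} yields the finite case of Arveson's distance formula \cite{Arveson}, which we use in the following form.

\begin{lmm}
\label{lem:arveson}
Let $L_0\subset\dots\subset L_m\subset E$ and $F\supset R_0\supset\dots\supset R_m$ be closed subspaces of real Hilbert spaces. Let $\beta_k$ be bilinear forms on $L_k\times R_k$ of norm at most $c$, with $\beta_k=\beta_{k+1}$ on $L_k\times R_{k+1}$. Then the $\beta_k$ have a common extension to $E\times F$ of norm at most $c$.
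\end{lmm}

\begin{proof}
Extend $\beta_0$ to $L_0\times F$ by orthogonal projection. A common extension of $\beta_0,\dots,\beta_k$ to $L_k\times F$ agrees with $\beta_{k+1}$ on $L_k\times R_{k+1}$. Theorem \ref{thm:parrott} extends both to $L_{k+1}\times F$. Finally, pass from $L_m\times F$ to $E\times F$ by orthogonal projection.
\end{proof}

\section{Proofs}
\label{sec:proofs}

\subsection{An inequality for nested subspaces}

Call two subspaces $L$ and $R$ \emph{$\rho$-separated} if $|\la l,r\ra|\le\rho\|l\|\|r\|$ for all $l\in L$ and $r\in R$. Minimizing over multiples of $r$ shows that this is equivalent to
\begin{equation}
\label{eq:separated}
\|l\|^2\le\gamma\|l+r\|^2,\qquad l\in L,\ r\in R.
\end{equation}
By symmetry, the same bound then holds for $\|r\|^2$.

\begin{lmm}
\label{lem:unipotent}
Let $A$ be a matrix with $(A-I)^m=0$ and $\mathcal W(A)\subset\{z\neq0:|\arg z|\le\pi\alpha/2\}$. Then $\|A\|\le14m^\alpha$.
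\end{lmm}

\begin{proof}
We may assume $m\ge2$. Take $\alpha'\in(\alpha,1)$. The function
$$
\varphi(z)=\Big(\frac{1+z}{1-z}\Big)^{\alpha'}=\exp\Big(2\alpha'\Big(z+\frac{z^3}3+\cdots\Big)\Big)
$$
maps the unit disc conformally onto an open sector containing $\mathcal W(A)$, and $\varphi(0)=1$. Let $P$ be its Taylor polynomial of degree $m-1$, and let $f=P\circ\varphi^{-1}$. Then $f(z)-z$ vanishes to order at least $m$ at $1$, so that $f(A)=A$. The coefficients of $\varphi$ are nonnegative. Hence, with $s=1-1/m$,
$$
\sup|f|\le P(1)\le s^{-(m-1)}\varphi(s)\le e\,(2m)^{\alpha'}.
$$
Apply Theorem \ref{thm:CP}, let $\alpha'\downarrow\alpha$, and note that $2e(1+\sqrt2)<14$.
\end{proof}

\begin{pro}
\label{pro:key}
Let $L_0\subset\dots\subset L_m$ and $R_0\supset\dots\supset R_m$ be closed subspaces of a real Hilbert space $E$, with $L_k$ and $R_k$ $\rho$-separated for each $k$. There is a quadratic form $q$ on $E$ with
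\begin{equation}
\label{eq:q}
(2\sqrt\gamma)^{-1}\|x\|^2\le q(x)\le2\sqrt\gamma\|x\|^2
\end{equation}
such that, whenever $y_k\in L_k\cap R_{k-1}$ for $1\le k\le m$,
\begin{equation}
\label{eq:key}
\frac1{28\sqrt\gamma\,m^\alpha}\sum_kq(y_k)\le\Big\|\sum_ky_k\Big\|^2\le28\sqrt\gamma\,m^\alpha\sum_kq(y_k)
\end{equation}
and
\begin{equation}
\label{eq:local}
q(y_k)\le2\sqrt\gamma\,\|l+y_k+r\|^2,\qquad l\in L_{k-1},\ r\in R_k.
\end{equation}
\end{pro}

\begin{proof}
\textbf{Step 1 (a triangular form).} By Lemma \ref{lem:arveson}, there is a bilinear form $\beta$ on $E\times E$, of norm at most $\rho$, that agrees with the inner product on each $L_k\times R_k$. Set
$$
\mathcal B(x,y)=\sqrt\gamma\,\big(\la x,y\ra-\beta(x,y)\big),\qquad q(x)=\mathcal B(x,x).
$$
Then $\mathcal B$ vanishes on each $L_k\times R_k$. The bounds \eqref{eq:q} follow from $\gamma(1-\rho)(1+\rho)=1$.

\textbf{Step 2 (matrix inequalities).} Let $x_1,\dots,x_p$ be nonzero vectors with $\mathcal B(x_i,x_j)=0$ for $i<j$. The matrix $A=(\mathcal B(x_i,x_j))$ is triangular with positive diagonal. Hence the $x_i$ are linearly independent, and their Gram matrix $G$ is invertible. The matrix $Z=G^{-1/2}AG^{-1/2}$ satisfies $\|Z-\sqrt\gamma I\|\le\rho\sqrt\gamma=\sqrt{\gamma-1}$. With $\re Z=(Z+Z^*)/2$, this means that
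$$
I+Z^*Z\le2\sqrt\gamma\,\re Z .
$$
Multiplying by $(Z^{-1})^*$ on the left and by $Z^{-1}$ on the right gives the same inequality for $Z^{-1}$. Consequently,
\begin{equation}
\label{eq:gram}
G\le2\sqrt\gamma\,\re A,\qquad G^{-1}\le2\sqrt\gamma\,\re(A^{-1}).
\end{equation}
Moreover, for every complex vector $x\ne0$,
$$
2|x^*Zx|\le\|x\|^2+\|Zx\|^2\le2\sqrt\gamma\,\re(x^*Zx).
$$
Thus $x^*Zx\ne0$ and $|\arg(x^*Zx)|\le\pi\alpha/2$. The same holds for $Z^{-1}$ and, by congruence, for $A$ and $A^{-1}$.

\textbf{Step 3 (conclusion).} If $i<j$, then $y_i\in L_i$ and $y_j\in R_i$, so that $\mathcal B(y_i,y_j)=0$. Apply Step 2 to the vectors $y_k/\sqrt{q(y_k)}$, omitting the indices with $y_k=0$. The matrices $A$ and $A^{-1}$ are triangular with unit diagonal, of size at most $m$. Lemma \ref{lem:unipotent} and \eqref{eq:gram} show that $\|G\|$ and $\|G^{-1}\|$ are at most $28\sqrt\gamma\,m^\alpha$. This is \eqref{eq:key}.

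For \eqref{eq:local}, assume $y_k\ne0$ and apply Step 2 to the nonzero vectors among $l,y_k,r$. The diagonal entry of $A^{-1}$ at $y_k$ is $1/q(y_k)$. That of $G^{-1}$ is the inverse squared distance from $y_k$ to the span of $l$ and $r$. The second inequality in \eqref{eq:gram} gives the claim.
\end{proof}

Suppose that $y_1,\dots,y_m$ are vectors such that $\operatorname{span}(y_j:j\le k)$ and $\operatorname{span}(y_j:j>k)$ are $\rho$-separated for all $k$. Taking these spans as $L_k$ and $R_k$, we obtain
\begin{equation}
\label{eq:twosided}
\frac1{56\gamma m^\alpha}\sum_k\|y_k\|^2\le\Big\|\sum_ky_k\Big\|^2\le56\gamma m^\alpha\sum_k\|y_k\|^2 .
\end{equation}
Using both sides of \eqref{eq:key}, we also get
\begin{equation}
\label{eq:signs}
\Big\|\sum_k\varepsilon_ky_k\Big\|\le28\sqrt\gamma\,m^\alpha\Big\|\sum_ky_k\Big\|,\qquad\varepsilon_k\in[-1,1].
\end{equation}

\subsection{Proofs for Section \ref{sec:one}}

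\begin{proof}[Proof of Theorem \ref{thm:markov}]
In this proof we identify Wiener integrals with their kernels in $L^2[0,T]$. Let $P$ be multiplication by $\1_{(a,b)}$. By Assumption \ref{ass:standing}, $H_\Delta=L^2[0,a]\oplus M$, where $M$ is the closed span of the functions $K(u,\cdot)\1_{(a,T]}$, $u\ge b$. If $\Pi$ is the orthogonal projection onto $M$, then
$$
f_t=K(t,\cdot)\1_{[0,a]}+\Pi PK(t,\cdot),\qquad a<t<b.
$$
The functions $PK(t,\cdot)$, $a<t<b$, are total in $L^2(a,b)$, again by Assumption \ref{ass:standing}. Hence the closed span of the $Pf_t$ is the closure of the range of $P\Pi P=(P\Pi)(P\Pi)^*$. This is the closure of the range of $P\Pi$, which proves the first claim and the equivalence of (i) and (ii).

Let $k=PK(b,\cdot)$, which belongs to $M$. Under (ii) we have $M\subset\R k\oplus L^2[b,T]$. Then $\Pi P$ is the projection onto $\R k$, which gives (iii). Clearly (iii) implies (i).

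Letting $a\downarrow0$, we see that (ii) holds for all $a\in(0,b)$ if and only if each $K(u,\cdot)$, $u\ge b$, is a multiple of $K(b,\cdot)$ on $(0,b)$. This says that $\E[X_u|\F_{[0,b]}]$ is a multiple of $X_b$. For a Gaussian process, this condition for all $b$ is the Markov property.
\end{proof}

Say that $X$ has \emph{$\rho$-separated increments} if, for every $b$, the spans of its increments before and after $b$ are $\rho$-separated.

\begin{lmm}
\label{lem:increments}
If $X$ has $\rho$-separated increments, then $\gamma(X)\le\gamma$.
\end{lmm}

\begin{proof}
Let $\xi$ be a linear combination of values in the gap $(a,b)$. A dense subset of $H_\Delta$ consists of sums $\chi+\eta$, with $\chi\in H_{[0,a]\cup\{b\}}$ and $\eta$ a combination of increments after $b$. As $X_0=0$, \eqref{eq:separated} gives
\[
\Var(\xi|\F_{[0,a]\cup\{b\}})\le\|\xi-\chi\|^2\le\gamma\|\xi-\chi-\eta\|^2.
\]
Take the infimum over $\chi$ and $\eta$.
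\end{proof}

The next lemma is the elementary half of the Helson--Szeg\H{o} argument.

\begin{lmm}
\label{lem:HS}
Let $S>0$ and $\phi$ be functions with $|S-\phi|\le\rho|\phi|$. If $f,g\in L^2(S)$ and $\int\bar fg\,\phi=0$, then $|\int\bar fg\,S|\le\rho\|f\|_{L^2(S)}\|g\|_{L^2(S)}$. At a point where $\phi\neq0$ and $|\arg\phi|\le\pi\alpha/2$, the condition $|S-\phi|\le\rho|\phi|$ holds for both
$$
S=\re\phi\qquad\text{and}\qquad S=\frac1{\gamma\re(1/\phi)}.
$$
\end{lmm}

\begin{proof}
Each of the inequalities $|S-\phi|\le\rho|\phi|$ and $|S-\phi/\gamma|\le\rho S$ is equivalent to $S^2+|\phi|^2/\gamma\le2S\re\phi$. The first claim follows by writing $\int\bar fg\,S=\int\bar fg\,(S-\phi/\gamma)$. For $S=\re\phi$ the condition is clear. For the other choice,
\[
|S/\phi-1|^2=(1-1/\gamma)^2+\gamma^{-2}\tan^2(\arg\phi)\le\rho^4+\rho^2/\gamma=\rho^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:fbm}]
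The case $H=1/2$ is trivial. Otherwise let $\alpha=|2H-1|$, so that $\gamma=1/\sin^2(\pi H)$, and extend $X$ to the real line.

For a step function $f$, let $\hat f(\omega)=\int e^{i\omega s}f(s)ds$. The variance of $\int f\,dX$ is a constant multiple of $\int|\hat f|^2S$, where $S=\re\phi$ and $\phi(\omega)=(-i\omega)^{1-2H}$. On the real line, $|\arg\phi|=\pi\alpha/2$. Let $f$ and $g$ be real step functions supported before and after $0$, respectively. Then $\hat f(-\omega)\hat g(\omega)\phi(\omega)$ is holomorphic in the upper half-plane. It is $O(|\omega|^{-1-2H})$ at infinity and $O(|\omega|^{1-2H})$ at zero, so its integral over $\R$ vanishes. By Lemma \ref{lem:HS} and stationarity, the increments are $\rho$-separated. Lemma \ref{lem:increments} gives $e(Z,\Delta)\le e(\tilde X,\Delta)\le\gamma(X)\le\gamma$.

For the converse, fix $\rho'\in(0,\rho)$. The increments on the real line are not $\rho'$-separated. Otherwise \eqref{eq:twosided}, applied to $y_k=X_k-X_{k-1}$, would place $m^{2H}$ between constant multiples of $m^{1-\alpha'}$ and $m^{1+\alpha'}$ for all $m$, with $\alpha'<|2H-1|$. So there are finite combinations of increments, on either side of some point, with unit variances and correlation greater than $\rho'$. Translate and rescale them to variables $\xi_\epsilon$ and $\chi_\epsilon$ of unit variance, built from increments in $[b-\epsilon,b]$ and $[b,b+\epsilon]$. For small $\epsilon$ we have $\chi_\epsilon\in H_\Delta$, and therefore
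$$
\Var(\xi_\epsilon|\F_\Delta)\le1-\rho'^2 .
$$

The Volterra kernel of $X$ satisfies $\partial_tK(t,s)=c_H(t/s)^{H-1/2}(t-s)^{H-3/2}$ for $0<s<t$; see \cite[Section 5.1]{Nualart}. Hence $t\mapsto K(t,\cdot)\1_{[0,a]}$ is Lipschitz in $L^2$ near $b$, and the projection of $\xi_\epsilon$ onto $H_{[0,a]}$ has norm $O(\epsilon^{1-H})$. Also $\la\xi_\epsilon,X_t\ra=O(\epsilon^{\min(2H,1)-H})$ for each $t$, so that $\xi_\epsilon\to0$ weakly. The projection onto $H_{[0,a]}+\operatorname{span}(X_b,\eta_1,\dots,\eta_p)$ differs from that onto $H_{[0,a]}$ by an operator of finite rank. It follows that
$$
\Var(\xi_\epsilon|\F_{[0,a]},X_b,\eta_1,\dots,\eta_p)\to1 .
$$
Up to a multiple of $X_b$, the variable $\xi_\epsilon$ is a combination of values in the gap. Thus $e(Z,\Delta)\ge1/(1-\rho'^2)$, and we let $\rho'\uparrow\rho$.
\end{proof}

\subsection{Proofs of the upper bounds in Section \ref{sec:many}}

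We use the identification of Appendix \ref{sec:prelim}. For $b\in[0,T]$, let $L(b)$ consist of the elements of $H_{[0,T]}$ that vanish on $[b,T]$, and $R(b)$ of those that vanish on $[0,b]$. The spaces $L(b)$ increase with $b$ and the spaces $R(b)$ decrease.

\begin{lmm}
\label{lem:cut}
Suppose that $\gamma(X)\le\gamma$. If $h\in H_{[0,T]}$ and $h(b)=0$, then $h\1_{[0,b]}\in L(b)$ and $h\1_{[b,T]}\in R(b)$, and both have norm at most $\sqrt\gamma\|h\|$. The spaces $L(b)$ and $R(b)$ are $\rho$-separated.
\end{lmm}

\begin{proof}
We may assume $b>0$. Let $\xi=\sum c_kX_{t_k}$ with arbitrary $t_k\in[0,T]$, and let $\xi'$ be the part of the sum with $0<t_k<b$. We use $h\perp X_b$, and then the definition of $\gamma(X)$ for the gap $(0,b)$:
$$
\Big|\sum_{t_k\le b}c_kh(t_k)\Big|^2\le\|h\|^2\Var(\xi'|X_b)\le\gamma\|h\|^2\Var(\xi'|\F_{[b,T]})\le\gamma\|h\|^2\|\xi\|^2 .
$$
By the Riesz representation theorem, $h\1_{[0,b]}$ is an element of $H_{[0,T]}$ of norm at most $\sqrt\gamma\|h\|$. Applied to $h=l+r$ with $l\in L(b)$ and $r\in R(b)$, this is \eqref{eq:separated}. The remaining claims follow.
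\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $\gamma>1$, since the case $\gamma=1$ follows by letting $\gamma\downarrow1$. Let $\xi=\sum c_kX_{t_k}$ with $t_k\notin\Delta$. Write $\hat\xi$, $\tilde\xi$ and $\xi^\partial$ for the same combinations of the three predictors.

\textbf{Step 1 (the endpoints).} The element $h=\xi-\xi^\partial$ vanishes at all endpoints. By Lemma \ref{lem:cut}, cutting $h$ at these points gives $2n+1$ vectors to which \eqref{eq:signs} applies. Hence $g=h\1_{[0,T]\setminus\Delta}$ satisfies $\|g\|\le28\sqrt\gamma(2n+1)^\alpha\|h\|$. Since $g$ vanishes on $\Delta$ and agrees with $h$ at each $t_k$,
$$
\|h\|^2=\la h,\xi\ra=\la g,\xi\ra=\la g,\xi-\hat\xi\ra\le\|g\|\,\|\xi-\hat\xi\|.
$$
This gives $e(X^\partial,\Delta)\le28^2\gamma(2n+1)^{2\alpha}$.

\textbf{Step 2 (duality for the forward predictor).} Write $\xi=\xi_1+\dots+\xi_n$ according to the gaps. Let $\Pi_j$ be the projection onto $H_{\Delta\cap[0,b_j]}$ for $j\le n$, and $\Pi_{n+1}$ the projection onto $H_\Delta$. Then
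$$
\eta:=\hat\xi-\tilde\xi=\sum_{i=1}^n(\Pi_{n+1}-\Pi_i)\xi_i=\sum_{j=1}^nh_j,\qquad h_j=(\Pi_{j+1}-\Pi_j)(\xi_1+\dots+\xi_j).
$$
The $h_j$ are orthogonal elements of $H_\Delta$, and $h_j$ vanishes on $\Delta\cap[0,b_j]$. By Lemma \ref{lem:cut}, $g=\sum_jh_j\1_{[0,b_j]}$ belongs to $H_{[0,T]}$, and it vanishes on $\Delta$. Therefore
\begin{equation}
\label{eq:dual}
\|\eta\|^2=\sum_j\la h_j,\xi_1+\dots+\xi_j\ra=\la g,\xi\ra\le\|g\|\,\|\xi-\hat\xi\|.
\end{equation}

\textbf{Step 3 (dyadic decomposition).} Put $b_0=0$. For $\ell\ge0$ and odd $k\le n/2^\ell$, let
$$
z_{\ell,k}=\sum_{j:\,\lfloor j/2^\ell\rfloor=k}h_j,\qquad y_{\ell,k}=z_{\ell,k}\1_{[b_{(k-1)2^\ell},\,b_{k2^\ell}]}.
$$
The binary expansion of each $j$ shows that $g=\sum_\ell\sum_ky_{\ell,k}$.

Fix $\ell$ and $k$, and drop them from the notation. The element $z$ vanishes on $\Delta\cap[0,b_{k2^\ell}]$. By Lemma \ref{lem:cut}, $z=l+y+r$, where $l\in L(b_{(k-1)2^\ell})$ and $r\in R(b_{k2^\ell})$ have norm at most $\sqrt\gamma\|z\|$. Since $y$ vanishes on $\Delta$ and $z\in H_\Delta$, we have $y\perp z$. Hence
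$$
\|y\|^2=-\la y,l\ra-\la y,r\ra\le2\rho\sqrt\gamma\,\|y\|\|z\|=2\tan(\pi\alpha/2)\,\|y\|\|z\|.
$$
Apply Proposition \ref{pro:key} to the spaces $L(b_{j2^\ell})$ and $R(b_{j2^\ell})$, $0\le j\le n/2^\ell$. By \eqref{eq:q}, \eqref{eq:local} and the inequality $\min\{1,2\tan(\pi\alpha/2)\}\le4\alpha$,
$$
q(y)\le2\sqrt\gamma\min\{\|z\|^2,\|y\|^2\}\le32\sqrt\gamma\,\alpha^2\|z\|^2 .
$$
Orthogonality gives $\sum_k\|z_{\ell,k}\|^2\le\|\eta\|^2$. So \eqref{eq:key}, with zero vectors for even $k$, yields
$$
\Big\|\sum_ky_{\ell,k}\Big\|\le30\sqrt\gamma\,\alpha\,(n/2^\ell)^{\alpha/2}\|\eta\|.
$$
We sum over $\ell$ and use $1-2^{-\alpha/2}\ge\alpha/4$ to get $\|g\|\le120\sqrt\gamma\,n^{\alpha/2}\|\eta\|$. By \eqref{eq:dual},
\[
\|\xi-\tilde\xi\|^2=\|\xi-\hat\xi\|^2+\|\eta\|^2\le(1+120^2\gamma n^\alpha)\|\xi-\hat\xi\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
Let $E=H_{[0,T]}\ominus H_\Delta$ and $F=H_\Delta$. For $1\le k\le n$, let $L_k$ be the closed span of $\{X_t-\hat X_t:t\le b_k\}$, and let $R_k=H_\Delta\ominus H_{\Delta\cap[0,b_k]}$.

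If $r\in R_k$, then $y=r\1_{[0,b_k]}$ vanishes on $\Delta$, so that $y\perp r$. Lemma \ref{lem:cut} gives $\|r\|^2+\|y\|^2=\|r-y\|^2\le\gamma\|r\|^2$. Hence the form
$$
\beta_k(x,r)=\la x,r\1_{[0,b_k]}\ra,\qquad(x,r)\in L_k\times R_k,
$$
has norm at most $\sqrt{\gamma-1}$. For $t\le b_k$ we have $\beta_k(X_t-\hat X_t,r)=r(t)=\la\hat X_t,r\ra$, so these forms are consistent. Lemma \ref{lem:arveson} provides an operator $V:E\to F$, with $\|V\|\le\sqrt{\gamma-1}$, such that
$$
X^*_t:=\hat X_t-V(X_t-\hat X_t)
$$
is orthogonal to $R_k$ whenever $t\le b_k$. As $X_t^*\in H_\Delta$, this means that $X^*_t\in H_{\Delta\cap[0,b_k]}$. If a linear combination of missing values has optimal error $x$, then its error under $X^*$ is the orthogonal sum $x+Vx$. The squared norm of this sum is at most $\gamma\|x\|^2$.
\end{proof}

\subsection{Proofs for Section \ref{sec:examples} and the lower bounds}

\begin{proof}[Proof of Proposition \ref{pro:examples}]
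\textbf{Step 1 (separation).} The function $u$ in \eqref{eq:uv} is holomorphic near the closed unit disc, where $|\arg u|\le\pi\alpha/2$ and $u(-z)=1/u(z)$. Let $\phi=1/u$ in Setting 1 and $\phi=2/(1+u)$ in Setting 2. In both cases $|\arg\phi|\le\pi\alpha/2$. We claim that $|S-\phi|\le\rho|\phi|$ almost everywhere on the circle.

Let $z=e^{i\theta}$ with $|\theta|<\pi/2$. In both settings $S(\theta)=1/(\gamma\re(1/\phi(z)))$, and in Setting 1 we also have $S(\theta+\pi)=\re\phi(-z)$. Lemma \ref{lem:HS} covers these cases. In Setting 2, $\phi(-z)=2-\phi(z)=u(z)\phi(z)$ and $|u(z)|\ge1$, so that
$$
|S(\theta+\pi)-\phi(-z)|=|S(\theta)-\phi(z)|\le\rho|\phi(z)|\le\rho|\phi(-z)|.
$$
This proves the claim. Since $\phi$ has no negative frequencies, Lemma \ref{lem:HS} shows that the spans of $\{\zeta_j:j\le k\}$ and $\{\zeta_j:j>k\}$ are $\rho$-separated for every $k$.

For step functions $f$ and $g$, the process \eqref{eq:cells} satisfies
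$$
\E\Big[\int f\,dX\int g\,dX\Big]=\int_0^1\mathbf f(s)^\top\Gamma\,\mathbf g(s)\,ds,\qquad\mathbf f(s)=\big(f(k-1+s)\big)_{k\le p}.
$$
If $f$ is supported before $b$ and $g$ after $b$, then for almost every $s$ the nonzero coordinates of $\mathbf f(s)$ precede those of $\mathbf g(s)$. By the Cauchy--Schwarz inequality, $X$ has $\rho$-separated increments. Lemma \ref{lem:increments} gives $\gamma(X)\le\gamma$.

\textbf{Step 2 (reduction to the sequence).} The variables
$$
2B^k_{1/2}-B^k_1=2X_{k-1/2}-X_{k-1}-X_k
$$
have covariance matrix $\Gamma$, so we may take them to be the selected $\zeta_j$. They are independent of the processes
$$
\bar B^k_s=B^k_s-\min(s,1-s)\,(2B^k_{1/2}-B^k_1),
$$
and these processes determine $X$ at all integer times. Each of the three predictors knows the two ends of the gap that it fills. Its conditioning $\sigma$-algebra is generated by functionals of the $\bar B^k$ together with a set of $\zeta_j$. This set consists of all selected odd indices for $\hat X$, of those preceding the gap for $\tilde X$, and is empty for $X^\partial$. The error in predicting twice the midpoint value of a gap is therefore the error in predicting the corresponding $\zeta_{2j}$ from this set.

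We test the predictors on
$$
\xi=\sum_{j=1}^np_j\zeta_{2j},\qquad p_j=\sqrt{\frac2{n+1}}\,\sin\frac{\pi j}{n+1}.
$$
The conditional expectations converge in $L^2$ as $N\to\infty$. It is thus enough to prove the two bounds for $N=\infty$, with $144$ and $96$ in place of $150$ and $100$.

\textbf{Step 3 (spectral formulas).} Let $P(\theta)=\sum_jp_je^{2ij\theta}$. Then $d\mu=\pi^{-1}|P|^2d\theta$ is a probability measure on $(-\pi/2,\pi/2)$. Write $S_\pi(\theta)=S(\theta+\pi)$. The closed span of the odd $\zeta_j$ corresponds to the functions $Q$ with $Q(\theta+\pi)=-Q(\theta)$. Minimizing $|P-Q|^2S+|P+Q|^2S_\pi$ pointwise, we find
\begin{equation}
\label{eq:spectral}
\|\xi\|^2=\int\frac{S+S_\pi}2\,d\mu,\qquad\|\xi-\hat\xi\|^2=\int\frac{2SS_\pi}{S+S_\pi}\,d\mu\le2\int S\,d\mu .
\end{equation}

By concavity of $\log\cos$, we have $\re(w^\alpha)\ge(\re w)^\alpha$ when $\re w>0$. Hence, for $|\theta|<\pi/2$,
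$$
\frac1{v(\theta)}\le\Big(\frac{(1-r)^2+r|1-e^{i\theta}|^2}{1-r^2}\Big)^\alpha\le\Big(\frac1n+\frac n2\,|1-e^{2i\theta}|^2\Big)^\alpha .
$$
With $p_0=p_{n+1}=0$,
$$
\int|1-e^{2i\theta}|^2d\mu=\sum_{j=0}^n(p_{j+1}-p_j)^2=4\sin^2\frac\pi{2(n+1)}\le\frac{\pi^2}{n^2}.
$$
Jensen's inequality now gives
\begin{equation}
\label{eq:delta}
\delta:=\int\frac{d\mu}v\le\Big(\frac{1+\pi^2/2}n\Big)^\alpha\le6n^{-\alpha}.
\end{equation}

\textbf{Step 4 (Setting 1).} By \eqref{eq:spectral}, $\|\xi-\hat\xi\|^2\le2\delta/\gamma$ and $\|\xi\|^2\ge\frac12\int v\,d\mu\ge1/(2\delta)$. Since $\xi^\partial=0$, the ratio of the errors is at least $\gamma/(4\delta^2)\ge\gamma n^{2\alpha}/144$.

\textbf{Step 5 (Setting 2).} Here $S+S_\pi=2$. So the odd $\zeta_j$ are orthonormal, and
$$
M:=S-1=\sum_{k\text{ odd}}\sigma_ke^{ik\theta},\qquad\sigma_k=\sigma_{-k}=\E\zeta_0\zeta_k .
$$
The optimal predictor of $\zeta_{2j}$ is $\sum_{k\text{ odd}}\sigma_k\zeta_{2j+k}$, and the forward predictor keeps the terms with $k<0$. Let $M_+$ be the part of $M$ with $k>0$. Then $\re M_+=M/2$ and $\|\hat\xi-\tilde\xi\|^2=\int|M_+|^2d\mu$. By \eqref{eq:spectral} and $|M|\le1$,
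$$
\|\xi-\tilde\xi\|^2=\int\big(1-M^2+|M_+|^2\big)d\mu\ge\int\Big(1-\frac34M^2\Big)d\mu\ge\frac14 .
$$
On the other hand, $\|\xi-\hat\xi\|^2\le2\int S\,d\mu\le4\delta/\gamma$. By \eqref{eq:delta}, the ratio is at least $\gamma n^\alpha/96$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Enumerate the processes of Proposition \ref{pro:examples}, one for each $n$ and each setting, with $N$ large enough. Choose times $0=T_0<T_1<\cdots$ increasing to $T$. Rescale the $j$th process to $[T_{j-1},T_j]$, drive it by the increments of $W$ on that interval, and multiply it by a positive constant so that its supremum norm has second moment at most $4^{-j}$. Joining these independent pieces gives a continuous process $X$ on $[0,T]$ that satisfies Assumption \ref{ass:standing}.

Any time $b$ splits at most one piece. Hence $X$ has $\rho$-separated increments, and $\gamma(X)\le\gamma$. If the gaps are placed in a single piece, Step 2 of the previous proof is unchanged, because the other pieces are independent of its variables $\zeta_j$. This gives both lower bounds for every $n$. Finally, $\gamma(X)<\gamma$ is impossible: Theorem \ref{thm:upper} would then hold with an exponent smaller than $\alpha$.
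\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bases}]
Let $\gamma=\kappa^2$. By \eqref{eq:separated}, the basis constant is at most $\kappa$ exactly when the span of each initial segment is $\rho$-separated from the span of the remaining vectors. The upper bound is \eqref{eq:signs} for $y_k=c_kx_k$. In the complex case we use the real part of the inner product.

For the lower bound let $n=\lfloor(m-1)/2\rfloor\ge m/4$. Take Setting 1 with $N$ so large that $\|\xi\|^2\ge\gamma n^{2\alpha}\|\xi-\hat\xi\|^2/150$, and write $\hat\xi=\sum_{j\text{ odd}}d_j\zeta_j$. Consider
$$
x_1=\sum_{j\le1}d_j\zeta_j,\qquad x_k=\zeta_k\quad(2\le k\le2n),\qquad x_{2n+1}=\sum_{j\ge2n+1}d_j\zeta_j,
$$
where a vanishing sum is replaced by $\zeta_1$ or $\zeta_{2n+1}$, respectively. If $m$ is even, append a nonzero vector orthogonal to all of these. By Step 1 of the proof of Proposition \ref{pro:examples}, the basis constant is at most $\kappa$. The projection onto the even coordinates maps $\xi-\hat\xi$ to $\xi$, and it is the average of the identity and a change of signs. The unconditional constant is therefore at least $\kappa n^\alpha/\sqrt{150}\ge\kappa m^\alpha/50$. Complexification preserves both constants.
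\end{proof}

\begin{thebibliography}{99}

\bibitem{Arveson} W. Arveson. Interpolation problems in nest algebras. \emph{J. Funct. Anal.}, 20:208--233, 1975.

\bibitem{CrouzeixPalencia} M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38:649--655, 2017.

\bibitem{GarrigosWojtaszczyk} G. Garrig\'os and P. Wojtaszczyk. Conditional quasi-greedy bases in Hilbert and Banach spaces. \emph{Indiana Univ. Math. J.}, 63:1017--1036, 2014.

\bibitem{GripenbergNorros} G. Gripenberg and I. Norros. On the prediction of fractional Brownian motion. \emph{J. Appl. Probab.}, 33:400--410, 1996.

\bibitem{Gurarii} V. I. Gurari\u{\i} and N. I. Gurari\u{\i}. Bases in uniformly convex and uniformly smooth Banach spaces. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 35:210--215, 1971.

\bibitem{HelsonSzego} H. Helson and G. Szeg\H{o}. A problem in prediction theory. \emph{Ann. Mat. Pura Appl.}, 51:107--138, 1960.

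\bibitem{ISSVV} P. Ilmonen, N. Shafik, T. Sottinen, G. Van Bever, and L. Viitasaari. On optimal prediction of missing functional data with memory. arXiv:2208.09925, 2022.

\bibitem{KirchnerBolin} K. Kirchner and D. Bolin. Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. arXiv:2005.08904, 2020.

\bibitem{KneipLiebl} A. Kneip and D. Liebl. On the optimal reconstruction of partially observed functional data. \emph{Ann. Statist.}, 48:1692--1717, 2020.

\bibitem{Kraus} D. Kraus. Components and completion of partially observed functional data. \emph{J. R. Stat. Soc. Ser. B}, 77:777--801, 2015.

\bibitem{LabuschagneXu} L. E. Labuschagne and Q. Xu. A Helson--Szeg\H{o} theorem for subdiagonal subalgebras with applications to Toeplitz operators. \emph{J. Funct. Anal.}, 265:545--561, 2013.

\bibitem{McCarthySchwartz} C. A. McCarthy and J. Schwartz. On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. \emph{Comm. Pure Appl. Math.}, 18:191--201, 1965.

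\bibitem{Nikolski} N. Nikolski. Sublinear dimension growth in the Kreiss matrix theorem. \emph{St. Petersburg Math. J.}, 25:361--396, 2014.

\bibitem{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

\bibitem{Parrott} S. Parrott. On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem. \emph{J. Funct. Anal.}, 30:311--328, 1978.

\bibitem{SabagHassibi} O. Sabag and B. Hassibi. Regret-optimal filtering for prediction and estimation. \emph{IEEE Trans. Signal Process.}, 70:5012--5024, 2022.

\bibitem{SottinenViitasaari} T. Sottinen and L. Viitasaari. Prediction law of fractional Brownian motion. \emph{Statist. Probab. Lett.}, 129:155--166, 2017.

\bibitem{STW} M. N. Spijker, S. Tracogna, and B. D. Welfert. About the sharpness of the stability estimates in the Kreiss matrix theorem. \emph{Math. Comp.}, 72:697--713, 2003.

\bibitem{Stein} M. L. Stein. \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.

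\end{thebibliography}

\end{document}
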